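# Cross-validating a jump-preserving local linear smoother: the rate depends on the number of jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The jump-preserving estimator of Gijbels, Lambert and Qiu chooses among left, right and two-sided local linear fits by comparing weighted residual mean squares. We determine its average squared error on an interior interval, including the design points next to the jumps. We assume an equispaced design, i.i.d. sub-Gaussian errors with non-constant square, and a piecewise $C^2$ curve that is not piecewise linear. The kernel is uniform, triangular or Epanechnikov, and the bandwidth $h$ lies between $n^{-1/2}$ and $n^{-1/7}$.

With a deterministic bandwidth, no threshold gives a rate better than $n^{-2/3}$, because each jump is reproduced in a slightly wrong place. Leave-one-out cross-validation, over thresholds between $(\log n)/\sqrt{nh}$ and $1/\log n$, detects this displacement. With one jump it selects a zero of a Gaussian process indexed by the bandwidth, and the error is of order $n^{-4/5}$ in probability. With two jumps and the uniform kernel, the exponent of the rate is random, and we give its law. In all other cases the rate is $n^{-2/3}$, and no data-driven tuning improves it.

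KEY WORDS: Brownian motion, Cross-validation, Jump-preserving estimation, Local linear fit, Rate of convergence, Weighted residual mean square.

## 1 Introduction

A regression curve with jumps can be estimated by locating the jumps and smoothing between them, or by a smoother that adapts at every point to a possible jump. The second approach goes back to McDonald and Owen (1986). Qiu (2003) takes whichever one-sided local linear fit has the smaller weighted residual mean square. Gijbels, Lambert and Qiu (2004), GLQ below, add the two-sided fit and retain it unless its residual mean square exceeds a one-sided one by more than a threshold. They choose bandwidth and threshold by cross-validation.

The uniform consistency theorem of GLQ omits the points within a fixed fraction of a bandwidth from a jump, and they study the overall error by simulation. Čížek and Koo (2021) establish consistency and asymptotic normality for a varying-coefficient version, and Park et al. (2019) give bias and variance expansions for multivariate one-sided fits. We know of no result on the overall error of the GLQ estimator, or on its cross-validation.

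The estimator never computes a jump location, yet its graph does jump, at the place where it changes from the left fit to the right fit. This paper asks where that place is, and whether cross-validation notices when it is wrong.

The displacement turns out to be a weighted sum of the *squared* errors, and it determines the rate. As the bandwidth varies, the displacement oscillates and changes sign. Cross-validation therefore uses the bandwidth to move the reconstructed jump into position. One bandwidth can do this for one jump, but not for three. Under the assumptions of Section 2, the average squared error has the following orders in probability.

| Tuning | Order of the error |
|---|---|
| Deterministic bandwidth, any threshold | at best $n^{-2/3}$ |
| Cross-validation, one jump | $n^{-4/5}$ |
| Cross-validation, two jumps, uniform kernel | $n^{-\alpha}$, with $\alpha\in(2/3,4/5)$ random |
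| Cross-validation, all other cases | $n^{-2/3}$ |

For linear smoothers, cross-validation is asymptotically equivalent to the best deterministic bandwidth (Härdle and Marron, 1985). Its behaviour for such smoothers in the presence of jumps was studied by van Es (1992) and Wu and Chu (1993). Pein and Shah (2021) show that it can fail in change-point regression. Here, with one jump, it beats every deterministic bandwidth by a power of $n$.

The rate $n^{-4/5}$ itself is attainable by other methods for any fixed number of jumps; see Oudshoorn (1998) and, for adaptive windows, Spokoiny (1998). Our results concern the GLQ procedure. Viewing a kernel statistic as a Gaussian process in the bandwidth is a known device (Armstrong and Kolesár, 2018), and the logarithmic hitting probabilities behind the third row of the table go back to Spitzer (1958).

Section 2 describes the procedure. Section 3 expands its error and its cross-validation score, and Section 4 derives the rates under cross-validation. Proofs are in the Appendix.

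## 2 Estimation procedure

### 2.1 Model and assumptions

We observe $Y_i=f(x_i)+\varepsilon_i$ at $x_i=i/n$, $i=1,\dots,n$. Fix $\rho\in(0,1/2)$. The following conditions hold throughout.

- **(C1)** The function $f$ is right-continuous, with $m\ge1$ jumps of sizes $d_j\ne0$ at points $s_1<\dots<s_m$ of $(\rho,1-\rho)$. On each of the $m+1$ pieces it agrees with a function in $C^2[0,1]$, and $\int_\rho^{1-\rho}(f'')^2>0$.
- **(C2)** The errors are i.i.d. and sub-Gaussian, with mean $0$, variance $\sigma^2$, and $\kappa^2:=2\operatorname{Var}(\varepsilon_1^2)>0$.
- **(C3)** The kernel is $K(z)=1$, $1-|z|$ or $1-z^2$ on $[-1,1]$, and zero elsewhere.

These are the three kernels displayed by GLQ, rescaled. The bandwidth is the half-width $h=N/n$, where $N$ belongs to
$$\mathcal N_n=\{N\in\mathbb N:\ n^{1/2}\le N\le n^{6/7}\}.$$
At both ends of this range, the ordinary smoothing error already exceeds all the rates in the table.

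### 2.2 The estimator and its parameters

At $x_i$, fit a line by least squares with weights $K(t/N)$ to the observations $Y_{i+t}$. Do so for $-N\le t<0$, for $0\le t\le N$, and for $|t|\le N$. Denote the fitted values at $x_i$ by $\hat a_\ell,\hat a_r,\hat a_c$. Let $W_\ell,W_r,W_c$ be the weighted residual sums of squares, each divided by the sum of its weights.

Qiu's estimate $\hat f_1$ is the one-sided fit with the smaller $W$, or the average of the two in case of a tie. For a threshold $u\ge0$, the estimate recommended by GLQ (their $\hat f_4$) is
$$
\hat f(x_i)=\begin{cases}\hat a_c&\text{if }\ \mathrm{diff}:=W_c-\min(W_\ell,W_r)\le u,\\ \hat f_1(x_i)&\text{otherwise.}\end{cases}
$$
Let $\hat f^{-i}$ be the same estimate computed without observation $i$. With $I=\{i:\rho\le x_i\le1-\rho\}$, put
$$
\mathrm{ASE}(N,u)=\frac1n\sum_{i\in I}\{\hat f(x_i)-f(x_i)\}^2,\qquad
\mathrm{CV}(N,u)=\frac1n\sum_{i\in I}\{Y_i-\hat f^{-i}(x_i)\}^2 .
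$$
We let $(\hat N,\hat u)$ be any measurable minimizer of CV over
$$
\mathcal S_n=\{(N,u):\ N\in\mathcal N_n,\ \ N^{-1/2}\log n\le u\le1/\log n\}.
$$
The lower limit on $u$ makes the estimator use the two-sided fit in continuity regions, as it was designed to do. The upper limit reflects the condition $u\to0$ of GLQ.

## 3 The error for given parameters

Let $i_j=\lceil ns_j\rceil$ and
$$
S_j(N)=\sum_{k=1}^N K(k/N)\,\big(\varepsilon_{i_j+k-1}^2-\varepsilon_{i_j-k}^2\big).
$$
Informally, at $i=i_j+k$ the left residual sum of squares exceeds the right one by about $d_j^2k-S_j(N)$. The estimator thus changes sides at $k\approx S_j(N)/d_j^2$. Each misplaced point costs $d_j^2$, so the total cost is $|S_j(N)|$, whatever the size of the jump.

To make this precise, put $\mu_2=\int z^2K/\int K$ and define
$$
a=\sigma^2(1-2\rho)\frac{\int K^2}{(\int K)^2},\qquad b=\frac{\mu_2^2}{4}\int_\rho^{1-\rho}(f'')^2,
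$$
$$
R_n(N)=\frac{an}{N}+\frac{bN^4}{n^3},\qquad Q_n(N)=R_n(N)+\sum_{j=1}^m|S_j(N)| .
$$
Here $R_n/n$ is the usual asymptotic error of local linear smoothing. Let $\gamma=3$ for the uniform kernel and $\gamma=5/2$ for the other two.

**Theorem 3.1** *Assume (C1)–(C3). There are constants $c,C>0$ and a sequence $\eta_n\to0$ such that, with probability $1-O(n^{-2})$, for all $(N,u)\in\mathcal S_n$,*
$$
(1-\eta_n)Q_n(N)+cNu^\gamma\ \le\ \Lambda\ \le\ (1+\eta_n)Q_n(N)+CNu^\gamma .
$$
*This holds both for $\Lambda=n\,\mathrm{ASE}(N,u)$ and for $\Lambda=n\,\mathrm{CV}(N,u)-\sum_{i\in I}\varepsilon_i^2$.*

The same random term $\sum_j|S_j(N)|$ thus appears in the error and in the cross-validation score.

Call $\tilde f$ a *compromise at bandwidth $N$* if each $\tilde f(x_i)$ equals $\hat a_c$ or $\hat f_1(x_i)$, the choice being made in any way. This covers $\hat f$ for every $u\ge0$, Qiu's estimate, and the variants $\hat f_2,\hat f_3,\hat f_5$ of GLQ.

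**Theorem 3.2** *Assume (C1)–(C3).*

*(i) There is $c>0$ such that, with probability $1-O(n^{-2})$, for all $N\in\mathcal N_n$, every compromise at bandwidth $N$ has average squared error at least $cQ_n(N)/n$.*

*(ii) For deterministic $N_n\in\mathcal N_n$ and any compromises at these bandwidths,*
$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}P\big(\mathrm{ASE}\le\eta n^{-2/3}\big)=0 .$$
*In particular $E\,\mathrm{ASE}\ge cn^{-2/3}$ for large $n$. This order is attained by $\hat f$ with $N=\lfloor n^{2/3}\rfloor$ and $u=N^{-1/2}\log n$.*

## 4 Choice of the parameters by cross-validation

Write $\hat h=\hat N/n$ and $\widehat{\mathrm{ASE}}=\mathrm{ASE}(\hat N,\hat u)$. For independent standard Brownian motions $B_1,\dots,B_m$, put
$$
Z_j(t)=\int_0^tK(s/t)\,dB_j(s),\qquad A(t)=a/t+bt^4,\qquad t>0 .
$$

**Theorem 4.1** *Assume (C1)–(C3). Then $\widehat{\mathrm{ASE}}/\min_{\mathcal S_n}\mathrm{ASE}\to1$ in probability. Moreover:*

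*(i) If $m=1$, then almost surely $A$ has a unique minimizer $\tau$ on $\{t>0:Z_1(t)=0\}$, and*
$$\big(n^{1/5}\hat h,\ n^{4/5}\widehat{\mathrm{ASE}}\big)\xrightarrow{d}\big(\tau,\ A(\tau)\big).$$

*(ii) If $m=2$ and $K$ is uniform, then*
$$P\big(\widehat{\mathrm{ASE}}\le n^{-\alpha}\big)\longrightarrow\frac{4-5\alpha}{7\alpha-4},\qquad \frac23<\alpha<\frac45 .$$

*(iii) If $m\ge3$, or if $m=2$ and $K$ is triangular or Epanechnikov, then*
$$n^{2/3}\widehat{\mathrm{ASE}}\xrightarrow{d}\inf_{t>0}\Big\{\frac at+\kappa\sum_{j=1}^m|Z_j(t)|\Big\},$$
*and the limit is almost surely positive and finite.*

By Theorem 3.2(i), no data-driven choice of $N\in\mathcal N_n$ and $u\ge0$ improves on these errors by more than a constant factor, with probability tending to one.

The limit in (ii) falls continuously from $1$ to $0$. Hence $-\log\widehat{\mathrm{ASE}}/\log n$ has a nondegenerate limit law, with median $12/17$.

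The limit in (i) depends neither on the jump size nor on $\kappa$. For the uniform kernel $Z_1=B_1$, and Lévy's arcsine law gives
$$
P\{A(\tau)>y\}=\frac2\pi\arcsin\sqrt{t_-(y)/t_+(y)},\qquad y>\min A,
$$
where $t_-(y)<t_+(y)$ solve $A(t)=y$. This tail is of order $y^{-5/8}$, so $A(\tau)$ has infinite mean. The mean error accordingly has a different rate, which still beats $n^{-2/3}$.

**Theorem 4.2** *Assume (C1)–(C3), with $m=1$ and $K$ uniform. Then $E\,\widehat{\mathrm{ASE}}\asymp n^{-3/4}$.*

The gain requires a fine search. If the bandwidth is chosen from a bounded number of deterministic values in $\mathcal N_n$, then Theorem 3.2(ii) and a union bound restore the limit $n^{-2/3}$. We have not analysed cross-validation over thresholds outside $\mathcal S_n$, nor random designs or heteroscedastic errors.

## Appendix

We first set up notation and prove four lemmas.

Throughout, $n$ is large, $L=\log n$, $R=R_n(N)$ and $\zeta=L^2+Nh^4$. The constants $c,C$ and the bounds implied by $O$ and $o$ are non-random and uniform in $N$, $u$ and all indices. For $N\in\mathcal N_n$,
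$$
R\ge cn^{1/5},\qquad h^4\sqrt N\le1,\qquad L^p\zeta=o(R)\ \text{ for every fixed }p. \tag{A.1}
$$

We treat full and leave-one-out fits together, by giving observation $i$ the weight $\theta=1$ or $\theta=0$. For $\nu\in\{\ell,r,c\}$, let $w_t$ be the weights of fit $\nu$ and $M_\nu=\sum_tw_t\asymp N$. Then $M_r=M_\ell+\theta$ and $M_c=2M_\ell+\theta$. Put $p_t=(1,t/N)^T$ and
$$
G=\sum_tw_tp_tp_t^T,\qquad \Phi(y)=\sum_tw_tp_ty_{i+t},
$$
$$
q(y,y')=\sum_tw_ty_{i+t}y'_{i+t}-\Phi(y)^TG^{-1}\Phi(y').
$$
The eigenvalues of $G$ are of order $N$. Each fit is therefore linear in the data, with coefficients that are $O(1/N)$ and sum to one. Write
$$\hat a_\nu-f(x_i)=\beta_\nu(i)+e_\nu(i),$$
where $\beta_\nu$ is the bias and $e_\nu$ is linear in the errors. Identifying $f$ with the vector $(f(x_i))_i$, we have
$$
T_\nu(i):=M_\nu(W_\nu-\sigma^2)=V_\nu(i)+U_\nu(i)-\Phi(\varepsilon)^TG^{-1}\Phi(\varepsilon),
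$$
where
$$V_\nu=q(f,f),\qquad U_\nu=\sum_tw_t(\varepsilon_{i+t}^2-\sigma^2)+2q(f,\varepsilon).$$

The *zone* of $s_j$ consists of the indices $i=i_j+k$ with $-N\le k<N$. Within a zone we use $k$ as the argument and write $d=d_j$ and $S=S_j(N)$. For a small fixed $\delta\in(0,1/2)$, the *inner part* is $|k|\le(1-\delta)N$, and the rest forms two *edges*. We discuss the right edge. The left edge is its mirror image under $k\mapsto-1-k$ and $\ell\leftrightarrow r$. Let $I_0$ be $I$ with the zones removed.

For $0\le k<N$, put $K_{k+1}=K((k+1)/N)$ and $\omega_k=\sum_{t=k+1}^NK(t/N)$. Thus $\omega_k$ is the weight that falls beyond the jump. For the uniform kernel $\omega_k=N-k$, and otherwise $\omega_k\asymp(N-k-1)^2/N$. In all three cases,
$$
\omega_k\le NK_{k+1}^2,\qquad \sum_{k:\ \omega_k\le\lambda N}(\omega_k/N)^2\asymp N\lambda^\gamma\quad(N^{-1/2}\le\lambda\le1). \tag{A.2}
$$

**Lemma A.1** *For $\delta$ small enough, the following hold.*

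*(a) If a window lies in one piece of $f$, then $V_\nu=O(Nh^4)$. If $x_i$ lies in that piece too, then $\beta_\nu=O(h^2)$.*

*(b) If the jump cuts a window into two parts, one of which has total weight $\omega$, then*
$$V_\nu=d^2\omega\{1+O(h+\omega/N)\}+O(Nh^4).$$

*(c) If both parts contain at least $\delta N/2$ points, then $V_\nu\ge c_\delta N$.*

*(d) On the right edge, $\beta_c(k)=-d\,\omega_kM_c^{-1}\{1+O(h)\}+O(h^2)$. For $k<k'$ on this edge,*
$$V_c(k)-V_c(k')\ge\tfrac12d^2(\omega_k-\omega_{k'})-C(h^2\omega_k+Nh^4).$$

**Proof:** Part (a) follows from Taylor's formula.

For (b), write $f=g+v$ on the window. Here $g\in C^2$, while $v$ equals $\pm d+O(h)$ on the part of weight $\omega$ and vanishes elsewhere. The residuals of $g$ from its fitted line are $O(h^2)$, so
$$
V_\nu=q(v,v)+O(h^2\omega+Nh^4). \tag{A.3}
$$
Since $\Phi(v)=O(\omega)$, we have $q(v,v)=d^2\omega\{1+O(h)\}+O(\omega^2/N)$.

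For (c), $V_\nu/N$ is uniformly approximated by $d^2$ times the squared $K$-weighted $L^2$ distance from a unit step to the affine functions. This distance is continuous in the position of the step, and positive when the step is interior to the window.

For (d), the two-sided weights are symmetric, so $\hat a_c=\sum_tw_tY_{i+t}/M_c$. This gives the formula for the bias. When $k$ increases by one, an entry of $v$ with weight $K_{k+1}$ disappears, and the other nonzero entries change by $O(1/n)$. By (A.2), $\omega_k/n\le hK_{k+1}$. Hence $\sum_tw_tv_{i+t}^2$ decreases by $d^2K_{k+1}\{1+O(h)\}$, and $\Phi(v)$ changes by $O(K_{k+1})$. It follows that $\Phi(v)^TG^{-1}\Phi(v)$ changes by $O(K_{k+1}\omega_k/N)=O(\delta K_{k+1})$. For small $\delta$, $q(v,v)$ therefore decreases by at least $d^2K_{k+1}/2$. Summing over the steps and using (A.3) proves (d). □

We fix $\delta$ so small that, in addition, the term $O(h+\omega/N)$ in (b) is at most $1/8$ in absolute value when $\omega\le2\delta N$.

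**Lemma A.2** *On an event $\Omega_n$ of probability $1-O(n^{-2})$, the following hold for all $N\in\mathcal N_n$, $\theta$, $\nu$, $j$ and $i,i'\in I$.*

*(a) $\varepsilon_i=O(\sqrt L)$, $\ e_\nu(i)=O(\sqrt{L/N})$ and $T_\nu=V_\nu+U_\nu+O(L)$.*

*(b) $U_\nu(i)=O(\sqrt{NL})$. If $|i-i'|\le2N$, then $U_\nu(i)-U_\nu(i')=O(L\sqrt{|i-i'|})$.*

*(c) $S_j=O(\sqrt{NL})$ and $U_r(i_j)-U_\ell(i_j)=S_j+O(\zeta)$.*

*(d) For $\theta=0$ and every interval $J$ of at most $2N$ indices,*
$$\sum_J\varepsilon_i(\beta_\nu+e_\nu)=O\Big(L+\big(L\textstyle\sum_J\beta_\nu^2\big)^{1/2}\Big).$$

*(e) $\sum_{I_0}(\beta_c+e_c)^2=(1+o(1))R$. For $\theta=0$, $\ \sum_{I_0}\varepsilon_i(\beta_c+e_c)=o(R)$.*

**Proof:** We use the sub-Gaussian tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For any polynomially large family of deterministic vectors $y$ and matrices $H$, they give, simultaneously and with probability $1-O(n^{-2})$,
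$$
|y^T\varepsilon|\le C\sqrt L\,\|y\|,\qquad
|\varepsilon^TH\varepsilon-\sigma^2\operatorname{tr}H|\le C\big(\sqrt L\,\|H\|_F+L\|H\|_{op}\big).
$$
Part (a) and the first claims of (b) and (c) follow directly.

For the increments in (b), the coefficient of $\varepsilon_s$ in $q(f,\varepsilon)$ is
$$w_{s-i}\{f(x_s)-p_{s-i}^TG^{-1}\Phi(f)\}.$$
On passing from $i$ to $i'$, the bounded weights $w_{s-i}$ change by $O(|i-i'|/N)$, except at $O(|i-i'|)$ positions. As $f$ is bounded, $G^{-1}\Phi(f)$ is bounded and changes by $O(|i-i'|/N)$. So in both the linear and the diagonal quadratic part of $U_\nu$, the change in the coefficient vector has bounded entries and squared norm $O(|i-i'|)$. This proves (b).

At $i_j$, each one-sided window lies in one piece, so $q(f,\varepsilon)=O(\sqrt{LNh^4})=O(\zeta)$. The coefficients of $\varepsilon_s^2-\sigma^2$ in $U_r(i_j)-U_\ell(i_j)$ differ from those in $S_j$ by a vector of bounded norm. This proves (c).

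In (d), the matrix of $\sum_J\varepsilon_ie_\nu(i)$ has zero diagonal and $O(N^2)$ nonzero entries of size $O(1/N)$. Its Frobenius norm is therefore bounded.

For (e), let $H$ be the matrix of the two-sided smoother, with the rows outside $I_0$ set to zero. Then $\|H\|_{op}\le1$, $\sigma^2\|H\|_F^2\sim an/N$, and $H$ has zero diagonal if $\theta=0$. Also $\sum_{I_0}\beta_c^2\sim bnh^4$. Both sums in (e) thus differ from their expectations by $O(\sqrt{LR}+L)=o(R)$. □

The next two lemmas hold on $\Omega_n$, for both values of $\theta$.

**Lemma A.3** *Put $k^*=S/d^2$ and $F=C(h|S|+L\sqrt{|S|}+\zeta)$, with $C$ large. In the inner part of a zone, $\mathrm{diff}\ge c>0$. Moreover, $W_r<W_\ell$ there if $k>k^*+F$, and $W_\ell<W_r$ if $k<k^*-F$.*

**Proof:** One of the one-sided windows lies in a single piece, and its $W$ equals $\sigma^2+o(1)$. By Lemma A.1(c), $W_c\ge\sigma^2+c$. This proves the first claim.

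Since $T_r=O(N)$,
$$D(k):=M_\ell(W_\ell-W_r)=T_\ell-T_r+O(1).$$
Suppose first that $|k|\ge L\sqrt N$. By Lemma A.1(b) and (c), the one-sided window that is cut by the jump has $V_\nu\ge cL\sqrt N$. All other terms in $D(k)$ are $O(\sqrt{NL})$. So $D(k)$ has the sign of $k$, which is also the sign of $k-k^*$.

Now let $|k|<L\sqrt N$. The part of the cut window lying between $x_i$ and the jump has weight $|k|+O(1+k^2/N)=|k|+O(L^2)$. Lemma A.1(a), (b) and Lemma A.2(a)–(c) give
$$
D(k)=d^2(k-k^*)+O\big(h|k|+L\sqrt{|k|}+\zeta\big).
$$
Since $|k|\le|k-k^*|+|k^*|$, the first term dominates when $|k-k^*|>F$. □

**Lemma A.4** *Let $(N,u)\in\mathcal S_n$ and $\omega^*=M_cu/d^2$. On the right edge, the estimator selects either $\hat a_c$ or $\hat a_r$. It selects $\hat a_c$ if $\omega_k\le\omega^*/2$, and $\hat a_r$ if $\omega_k\ge2\omega^*$. If $k_0$ is the first point of the edge at which it selects $\hat a_c$, then it does so at all points $k>k_0+F'$ of the edge, where*
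$$F'=C\big(L^2/u+\zeta u^{-1/2}+h^2Nu^{1/2}\big).$$

**Proof:** The left and two-sided windows have the same weight $\omega_k$ beyond the jump. Also $M_c/M_\ell\ge3/2$, as is the corresponding ratio on the left edge. By Lemma A.1(b) and the choice of $\delta$,
$$
M_c(W_c-W_\ell)=V_c-(M_c/M_\ell)V_\ell+O(\sqrt{NL})\le C\sqrt{NL}<M_cu .
$$
Consequently $\mathrm{diff}>u$ if and only if $\Delta(k):=M_c(W_c-W_r)>M_cu$, and in that case $W_r<W_\ell$. Now
$$
\Delta(k)=V_c(k)+U_c(k)-(M_c/M_r)U_r(k)+O(\zeta).
$$
This differs from $d^2\omega_k$ by at most $d^2\omega_k/8+o(Nu)$, which proves the claims about $\omega^*$.

Suppose that $\hat a_r$ is selected at some $k'>k_0$. Then $\Delta(k_0)<\Delta(k')$ and $\omega^*/2<\omega_{k'}\le\omega_{k_0}<2\omega^*$. By (A.2), $\omega_{k_0}-\omega_{k'}\ge c\sqrt u\,(k'-k_0)$. Lemmas A.1(d) and A.2(b) now yield
$$
c\sqrt u\,(k'-k_0)\le C\big(L\sqrt{k'-k_0}+\zeta+h^2Nu\big).
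$$
Hence $k'-k_0\le F'$. □

**Proof of Theorem 3.1:**

We work on $\Omega_n$. Let $g_i$ be the error at $x_i$ of the estimator with own weight $\theta$. Then $n\,\mathrm{ASE}=\sum_Ig_i^2$ for $\theta=1$, while for $\theta=0$
$$n\,\mathrm{CV}-\sum_I\varepsilon_i^2=\sum_Ig_i^2-2\sum_I\varepsilon_ig_i .$$
It suffices to obtain the stated bounds for $\sum g_i^2$, for both values of $\theta$, and to show that $\sum\varepsilon_ig_i=o(Q_n+Nu^\gamma)$ for $\theta=0$.

*Part One: continuity regions.* On $I_0$, all three $W_\nu$ equal $\sigma^2+O(\sqrt{L/N})$, so $\hat a_c$ is selected. By Lemma A.2(e), $I_0$ contributes $(1+o(1))R$ to the sum of squares and $o(R)$ to the cross term.

*Part Two: a reference pattern.* In each zone, consider the following selection. Use $\hat a_c$ for $k\ge k_0$ and on the corresponding interval of the left edge. Between these two intervals, use $\hat a_\ell$ for $k<k^*$ and $\hat a_r$ for $k\ge k^*$. Cutting also at $k=0$ gives at most five intervals, of three kinds. Lemma A.2(d) applies to them although they are random, because it holds for all intervals at once.

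- *Between $0$ and $k^*$.* There are $|k^*|+O(1)$ points, and the fit comes from the wrong side. Only $O(\sqrt{NL})$ points of its window lie in the same piece as $x_i$, so its bias and its error are $\pm d+o(1)$. The sum of squares is $(1+o(1))|S|+O(1)$, and the cross term is $O(L+\sqrt{L|S|})$.
- *Other intervals with a one-sided fit.* The bias is $O(h^2)$, and both sums are $O(\zeta)$.
- *Intervals with the two-sided fit.* The right one contains $\{k:\omega_k\le\omega^*/2\}$ and is contained in $\{k:\omega_k<2\omega^*\}$, where $\omega^*\asymp Nu$. By Lemma A.1(d) and (A.2), the sums of squared biases and of squared errors both lie between $cNu^\gamma-C\zeta$ and $CNu^\gamma+C\zeta$. The cross term is $O(L+\sqrt{L(Nu^\gamma+\zeta)})$.

By (A.1), all these cross terms are $o(Q_n+Nu^\gamma)$.

*Part Three: departures from the pattern.* By Lemmas A.3 and A.4, the actual selection differs from the pattern at $O(F)$ points near $k^*$ and at $O(F')$ points of each edge.

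Near $k^*$, all fits have bounded errors. The two sums therefore change by $O(\sqrt L\,F)=o(|S|+R)$.

At the exceptional edge points, $\omega_k<2\omega^*$, so both candidate fits have error $O(u+h^2)$. The sums change by $O(\sqrt L\,F'(u+h^2))$. Since $u\ge N^{-1/2}$, (A.1) gives $h^2/u\le1+Nh^4$ and $h^2u^{-1/2}\le1$. Also $h^2Nu^{3/2}\le LNh^4+Nu^3/L$. Hence
$$
\sqrt L\,F'(u+h^2)=O\big(L^{5/2}\zeta+Nu^3/\sqrt L\big)=o(R+Nu^\gamma).
$$
Adding the three parts completes the proof. □

All fits are bounded by $C(1+\max_i|\varepsilon_i|)$. By the Cauchy–Schwarz inequality, it follows that
$$
\text{an event of probability }O(n^{-2})\text{ contributes }O(L)\text{ to }E[n\,\mathrm{ASE}]. \tag{A.4}
$$

**Proof of Theorem 3.2:**

(i) On $\Omega_n$, Lemma A.3 shows that $\hat f_1$ is the fit from the wrong side at all but $O(F)$ of the points between $0$ and $k^*$. At these points its absolute error is $|d|+o(1)$, and that of $\hat a_c$ is $|d|/2+o(1)$. Each zone therefore contributes at least $|S|/5-o(R)$ to the sum of squared errors of any compromise.

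It remains to obtain $cR$ from a continuity region. Fix a closed interval $J\subset(\rho,1-\rho)$ of positive length, without jumps, on which $|f''|\ge c$. There are four candidate values at $x_i\in J$: the three fits and the average of the one-sided ones. Each has variance of order $1/N$ and bias $h^2\{\mu f''(x_i)/2+o(1)\}$.

For the two-sided fit $\mu=\mu_2>0$. For the other candidates, $\mu$ is the intercept of the $K$-weighted least squares line for $z^2$ on $[0,1]$. This intercept is negative, because the residual is a monic orthogonal quadratic with both roots in $(0,1)$.

For small $\eta$, each candidate has absolute error at most $\eta(N^{-1/2}+h^2)$ with probability at most $1/8$. Indeed, Chebyshev's inequality gives this when $h^2\sqrt N$ exceeds a large constant, and the Berry–Esseen theorem gives it otherwise. So all four errors exceed this level with probability at least $1/2$.

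These events are independent for indices in one residue class modulo $2N+1$, and each class has at least $cn^{1/7}$ members in $J$. By Hoeffding's inequality, the events occur at a quarter or more of the design points in $J$, for all $N\in\mathcal N_n$, outside an event of probability $O(n^{-2})$. Thus $J$ contributes at least $cn(N^{-1}+h^4)\ge c'R$.

(ii) If $Q_n(N)\le\eta n^{1/3}$, then $N\ge an^{2/3}/\eta$, and hence $|S_1(N)|/\sqrt N\le\eta^{3/2}/\sqrt a$. For deterministic $N$, the variable $S_1(N)/\sqrt N$ is asymptotically normal with positive variance. Together with (i), this gives the lower bounds. The upper bound follows from Theorem 3.1, (A.4) and $E|S_j(N)|=O(\sqrt N)$. □

**Proof of Theorem 4.1:**

*Reduction to a Gaussian problem.* Let $N^*$ minimize $Q_n$ over $\mathcal N_n$, and let $u^*=L/\sqrt{N^*}$, so that $N^*(u^*)^\gamma=o(1)$. Apply Theorem 3.1 to the inequality $\mathrm{CV}(\hat N,\hat u)\le\mathrm{CV}(N^*,u^*)$. This gives
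$$Q_n(\hat N)=(1+o(1))Q_n(N^*),\qquad \hat N\hat u^\gamma=o(Q_n(N^*)).$$
Applying the theorem to ASE now shows that both $n\,\widehat{\mathrm{ASE}}$ and $n\min_{\mathcal S_n}\mathrm{ASE}$ equal $(1+o(1))Q_n(N^*)$. This proves the first assertion.

The variables $\varepsilon_{i_j+k-1}^2-\varepsilon_{i_j-k}^2$, for $j\le m$ and $k\le n^{6/7}$, are i.i.d. They have mean zero, variance $\kappa^2$ and a finite exponential moment. By Komlós, Major and Tusnády (1976), for each $n$ their partial sums can be coupled with independent Brownian motions $\kappa B_j$, with maximal error $O(L)$ and with probability $1-O(n^{-2})$. With the same probability, each $B_j$ oscillates by at most $L$ on every subinterval of $[0,n]$ of length $2$. Since
$$Z_j(t)=K(1)B_j(t)-\int_0^1K'(z)B_j(tz)\,dz,$$
summation by parts gives $S_j(N)=\kappa Z_j(t)+O(L)$ whenever $|t-N|\le1$. Define
$$
Q_n^\circ(t)=R_n(t)+\kappa\sum_j|Z_j(t)|,\qquad X_n=\min_{n^{1/2}\le t\le n^{6/7}}Q_n^\circ(t).
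$$
As $R_n\ge cn^{1/5}$, we conclude that, with probability $1-O(n^{-2})$,
$$
n\,\widehat{\mathrm{ASE}}=(1+o(1))X_n,\qquad Q^\circ_n(\hat N)=(1+o(1))X_n. \tag{A.5}
$$
Below we use that $\lambda^{-1/2}Z_j(\lambda\,\cdot)$ has the same law as $Z_j$.

*Proof of (i).* By symmetry and Blumenthal's zero–one law, $Z_1$ takes both signs arbitrarily near $0$. Its zero set is therefore nonempty, and it is closed in $(0,\infty)$. The function $A$ tends to infinity at $0$ and at $\infty$, so it attains a minimum on this set.

Let $t_0$ be the unconstrained minimizer of $A$, and let $t_1<t_0$ be the last zero of $Z_1$ before $t_0$. Let $t_2>t_0$ solve $A(t_2)=A(t_1)$. Two minimizers can exist only if $Z_1(t_2)=0$. Given $(B_1(s))_{s\le t_0}$, the point $t_2$ is fixed and $Z_1(t_2)$ is normal with positive variance. Hence $\tau$ is almost surely unique.

By scaling, the process $n^{-1/5}Q_n^\circ(n^{4/5}t)$ has the law of
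$$A(t)+\kappa n^{1/5}|Z_1(t)|,\qquad n^{-3/10}\le t\le n^{2/35}.$$
Fix a path of $Z_1$. For large $n$ the minimum is at most $A(\tau)$. Points that attain it up to a factor $1+o(1)$ therefore stay in a compact subset of $(0,\infty)$. Each of their limit points is a zero of $Z_1$ at which $A\le A(\tau)$, and so equals $\tau$. Thus such points converge to $\tau$, and the minimum converges to $A(\tau)$. With (A.5), this proves (i).

*Proof of (ii).* Here $B=(Z_1,Z_2)$ is a planar Brownian motion. Put $\alpha'=1-\alpha/4$, so that $2(1-\alpha)<\alpha<\alpha'<6/7$. A bound $R_n(t)\le Cn^{1-\alpha}$ amounts, up to constants, to $n^\alpha\le t\le n^{\alpha'}$. For any fixed $c>0$, the event $\{X_n\le cn^{1-\alpha}\}$ therefore lies between two events of the form
$$
\{\,|B(t)|\le c_1n^{1-\alpha}\ \text{ for some }t\in[c_2n^\alpha,\ c_3n^{\alpha'}]\,\}.
$$
We have $\log|B(c_2n^\alpha)|/\log n\to\alpha/2$ in probability. Fix a small $\eta>0$. With probability tending to one, during the given time interval $B$ leaves the disc of radius $n^{\alpha'/2-\eta}$ but stays inside the disc of radius $n^{\alpha'/2+\eta}$.

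Started at radius $r$, planar Brownian motion reaches radius $r_1<r$ before radius $r_2>r$ with probability $\log(r_2/r)/\log(r_2/r_1)$. Apply this with the two outer radii above and let $\eta\downarrow0$. Whatever the constants, the probability of the displayed event tends to
$$
\frac{\alpha'/2-\alpha/2}{\alpha'/2-(1-\alpha)}=\frac{4-5\alpha}{7\alpha-4}.
$$
With (A.5), this proves (ii).

*Proof of (iii).* By scaling, $n^{-1/3}X_n$ has the law of the minimum of
$$\frac at+bn^{-2/3}t^4+\kappa\sum_j|Z_j(t)|,\qquad n^{-1/6}\le t\le n^{4/21}.$$
This minimum converges pathwise to the stated infimum, which is finite. The infimum is positive if $\sum_j|Z_j(t)|\to\infty$ as $t\to\infty$. For the uniform kernel and $m\ge3$, this is the transience of Brownian motion.

For the other two kernels, $Z_j(t)$ equals $t^{-1}\int_0^tB_j(s)\,ds$ or $2t^{-2}\int_0^tsB_j(s)\,ds$. Thus $|Z_1|+|Z_2|$ has on $[1,2]$ a Lipschitz constant with finite mean. This constant exceeds $\eta^{-1/2}$ with probability $O(\eta^{1/2})$. At each point of a grid of mesh $\eta^{3/2}$, we have $P(|Z_1|+|Z_2|\le2\eta)=O(\eta^2)$. Hence
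$$P\Big\{\min_{[1,2]}(|Z_1|+|Z_2|)\le\eta\Big\}=O(\eta^{1/2}).$$
By scaling, the minimum over $[2^k,2^{k+1}]$ is at most $2^{k/4}$ with probability $O(2^{-k/8})$. The Borel–Cantelli lemma finishes the proof. □

**Proof of Theorem 4.2:**

Since $X_n\le Q_n^\circ(n^{2/3})$, we have $EX_n^2=O(n^{2/3})$ and $E(X_n-n^{2/5})_+=o(1)$. By (A.4) and (A.5), it suffices to show that $EX_n\asymp n^{1/4}$. Here $Z_1=B_1$.

For the upper bound, let $Cn^{1/5}\le y\le n^{2/5}$ with $C$ large. Put $t_1=3an/y$ and $t_2=(yn^3/(3b))^{1/4}$. Then $t_2\ge2t_1$, the interval $[t_1,t_2]$ lies in $[n^{1/2},n^{6/7}]$, and $R_n\le2y/3$ on it. So $X_n>y$ forces $\kappa|B_1|>y/3$ throughout $[t_1,t_2]$. By the reflection principle,
$$
P(X_n>y)\le\frac{C}{\sqrt{t_2}}\,E\big[|B_1(t_1)|;\ \kappa|B_1(t_1)|>y/3\big]\le Cn^{1/8}y^{-5/8}e^{-cy^3/n}.
$$
Integrating over $y$ gives $EX_n=O(n^{1/4})$.

For the lower bound, note that $R_n\ge n^{1/3}$ outside the interval $[an^{2/3},\,b^{-1/4}n^{5/6}]$. With probability bounded away from zero, $\kappa B_1(an^{2/3})\ge2n^{1/3}$. Given this, the reflection principle shows that $\kappa B_1$ stays above $n^{1/3}$ on the whole interval with probability at least $cn^{1/3}/n^{5/12}$. Hence $P(X_n\ge n^{1/3})\ge cn^{-1/12}$, and $EX_n\ge cn^{1/4}$. □
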